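# THE BEST EXPONENT FOR CONVERGENCE OF ERROR PROBABILITY ESTIMATES IN *K*-NN DISCRIMINATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sun showed that the deleted estimate $\hat R_{nk}$ for the $k$-nearest neighbor rule in $\mathbb R^d$ tends exponentially fast to the limiting error $R$ exactly when every atom is regular. We study how large the exponent can be, assuming this condition and $R>0$. For $k=1$ and every such distribution, the tail exponent of $\hat R_{nk}$ at any level in $(0,1)$ is at most that of a binomial proportion with parameters $n$ and $R$. Two regular atoms attain this bound. For $k=1$ we also find the best exponent for each prescribed law of the posterior probabilities. It is the binomial one if and only if Sun's regularity holds at almost every point. For two classes and any $k$, the binomial bound holds at all levels within $\varepsilon_0(d,k)R$ of $R$. On the other hand, for every odd $k\ge3$ there is, in a suitable dimension, a nonatomic distribution whose upper tail at a more distant level is exponentially lighter than the binomial tail, along a geometric sequence of sample sizes.

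---

Let $(X,\theta),(X_1,\theta_1),(X_2,\theta_2),\dots$ be iid with values in $\mathbb R^d\times\{1,\dots,s\}$. Write $\mu$ for the law of $X$ and

$$p(x)\triangleq(P_1(x),\dots,P_s(x)),\qquad P_i(x)\triangleq P(\theta=i\mid X=x).$$

Fix $k\geq 1$. For $j\le n$, let $\theta_{nj}^{(k)}$ be the most frequent label among the $k$ observations $X_i$, $i\le n$, $i\ne j$, closest to $X_j$ in Euclidean distance. A tie in distance goes to the smaller index. A tie in the vote is settled by a fair lot, drawn independently for each $j$. The deleted, or leave-one-out, estimate is

$$\hat R_{nk}\triangleq\frac1n\sum_{j=1}^n I_{(\theta_j\ne\theta_{nj}^{(k)})}.$$

Let $r(p)$ be the probability that the vote of $k$ independent labels with law $p$ differs from a further independent label with that law. The limiting error is $R=R^{(k)}=Er(p(X))$; see [1] and [2, Chapter 5].

**Definition.** *A probability vector is regular if its nonzero entries are equal. A point $x$ is regular if $p(x)$ is regular.*

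Sun [3] introduced this notion for atoms of $\mu$, and we shall need it at all points. Extending a theorem of Bai [4] on nonatomic $\mu$, he proved the following, among other equivalences.

**Theorem.** *The condition*

(S) *every atom of $\mu$ is regular*

*holds if and only if for each $\varepsilon>0$ there are $a>0$ and $c<\infty$ such that, for all $n$,*

$$P(|\hat R_{nk}-R|\ge\varepsilon)<ce^{-an}.\tag{1}$$

How large can $a$ be? Distribution-free upper bounds for the deviations of the deleted estimate, from the conditional error or from its own mean, are given in [5], [2, Chapter 24] and [6]. The lower bounds known to us, such as those in [5] and the recent ones for cross-validation in [7], exhibit an unfavorable rule or distribution. They do not limit the exponent at a favorable distribution. We look for lower bounds that hold at every distribution.

The natural standard is an independent test sample of size $n$ for a rule with error $R$. For $0<z<1$, $z\ne R$, put

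$$Q_n(z)\triangleq\begin{cases}P(\hat R_{nk}\ge z),&z>R,\\ P(\hat R_{nk}\le z),&z<R,\end{cases}\qquad K(z)\triangleq z\log\frac zR+(1-z)\log\frac{1-z}{1-R}.$$

The test sample has exponent $K(z)$, so the question is whether

$$\liminf_{n\to\infty}\frac1n\log Q_n(z)\ge-K(z).\tag{2}$$

For a nonnegative vector $p$, let $\rho_\lambda(p)$ be the largest eigenvalue of the symmetric matrix $M_\lambda(p)$ with diagonal entries $p_i$ and off-diagonal entries $e^\lambda\sqrt{p_ip_j}$. Put

$$J(z)\triangleq\sup_\lambda\{\lambda z-\log E\rho_\lambda(p(X))\}.$$

Both $R$ and $J$ depend on the distribution only through the law of $p(X)$.

**Theorem 1.** *Let $k=1$, and assume* (S) *and $R>0$. Then, for all $z\in(0,1)\setminus\{R\}$:*

(i) $\liminf\frac1n\log Q_n(z)\ge-J(z)\ge-K(z)$;

(ii) *$J(z)=K(z)$ if and only if $\mu$-almost every point is regular;*

(iii) *there is a distribution with $d=1$, nonatomic $\mu$ and the same law of $p(X)$, not depending on $z$, for which $\lim\frac1n\log Q_n(z)=-J(z)$.*

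**Theorem 2.** *Let $s=2$ and let $k$ be arbitrary. There is $\varepsilon_0>0$, depending only on $d$ and $k$, such that every distribution with* (S) *and $R>0$ satisfies* (2) *whenever $0<|z-R|\le\varepsilon_0R$. If $\mu$-almost every point is regular, then* (2) *also holds for all $z\in(0,R)$.*

**Corollary.** *Let $0<R\le1-1/s$. Suppose that $k=1$ and $0<\varepsilon<\min(R,1-R)$, or that $s=2$ and $0<\varepsilon\le\varepsilon_0R$. The supremum of the constants $a$ admissible in* (1), *over all distributions with limiting error $R$, is $\min\{K(R-\varepsilon),K(R+\varepsilon)\}$.*

The restriction on $z$ in Theorem 2 cannot be removed.

**Theorem 3.** *Let $k\ge3$ be odd, and let $z\in(\frac12,1)$ satisfy*

$$P(\mathrm{Bin}(k-1,z)>k/2)>\tfrac12.\tag{3}$$

*There are a dimension $d$, a nonatomic $\mu$ and integers $\nu,w\geq 2$ with the following property. If $\theta$ is uniform on $\{1,2\}$ and independent of $X$, so that $R=\frac12$, then*

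$$Q_n(z)\le3\sqrt n\;2^{-n/\nu}e^{-nK(z)}\qquad\text{for }n=\nu w^l,\ l=1,2,\dots$$

For $k=3$, condition (3) reads $z>1/\sqrt2$, and for every odd $k\geq3$ it holds near $z=1$. We do not decide whether such a gain is possible for all large $n$ at once. We also leave open the case $k\ge2$, $s\ge3$, and the far lower tail for $k\geq2$, $s=2$ without regularity.

Several tools are borrowed. Parts (b) and (c) of Lemma 1 are Stone's cone argument [1]. Lemma 2 adapts the Markov chain argument of Csikvári and Lin [8], which refines Sidorenko's inequality for trees [9], to a tree with one doubled edge. The induction in Lemma 3 is Dobrushin's [10], and the tilting in Lemma 4 is Cramér's.

Below, $b>0$ and $c<\infty$ are constants that may change from line to line. Given points $x_1,\dots,x_N$ with $N>k$, let $V_j$ be the set of indices of the $k$ neighbors of $x_j$. We write $j\to i$ if $i\in V_j$, and call $\{i,j\}$ a *mutual pair* if $j\to i$ and $i\to j$.

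**Lemma 1.** (a) *Every directed cycle has two consecutive vertices that form a mutual pair.*

(b) *There is $\gamma=\gamma(d)$ such that, for each $i$, at most $k\gamma$ indices $j$ with unrepeated position $x_j$ satisfy $j\to i$.*

(c) *For an iid sample and a Borel set $C$ containing no atom, the fraction of $j\le n$ such that $X_j$ lies in $C$ and has a neighbor outside $C$ tends to $0$ in probability.*

*Proof of Lemma 1.* (a) Order the pairs $\{i,j\}$ first by distance and then by $i+j$. On the pairs containing $j$, this is the order in which $j$ chooses its neighbors. If $i\to j\to l$ and $i\notin V_j$, then $\{j,l\}$ strictly precedes $\{i,j\}$. This cannot happen all the way around a cycle.

(b) Cover the space by $\gamma$ cones with apex $x_i$ and angular diameter less than $\pi/3$. If one cone held $k+1$ of the points in question, the one farthest from $x_i$ would be strictly closer to the other $k$ than to $x_i$.

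(c) Take an open $G\supset C$ with $\mu(G\setminus C)<\delta$. The $k$-th neighbor of $X$ tends to $X$ a.s., so the expected fraction of points in $C$ with a neighbor outside $G$ tends to $0$. By (b), the expected fraction of points in $C$ with a neighbor in $G\setminus C$ is at most $k\gamma\delta$. ∎

In the next two lemmas the points $x_1,\dots,x_N$ are fixed and distinct, their labels are iid with law $p$, and $W$ is the number of leave-one-out errors. Put

$$\chi_p(\lambda)\triangleq\log(1-r(p)+r(p)e^\lambda),\qquad\psi_p(\lambda)\triangleq\log\rho_\lambda(p).$$

**Lemma 2.** *Let $k=1$. For all $\lambda$,*

$$\log Ee^{\lambda W}\ge N\psi_p(\lambda)\ge N\chi_p(\lambda).$$

*For $\lambda\ne0$, the second inequality is an equality exactly when $p$ is regular. The function $\psi_p$ is analytic and convex, with $\psi_p(0)=0$ and $0\le\psi_p'\le1$. It is strictly convex if $r(p)>0$.*

*Proof of Lemma 2.* Discard the classes with $p_i=0$, and write $M=M_\lambda(p)$ and $\rho=\rho_\lambda(p)$. The unit vector $\sqrt p$ satisfies $\langle\sqrt p,M\sqrt p\rangle=e^{\chi_p(\lambda)}$. Hence $\psi_p\ge\chi_p$, with equality exactly when the positive vector $\sqrt p$ is an eigenvector. This means that $p_i+(1-p_i)e^\lambda$ does not depend on $i$, that is, $\lambda=0$ or $p$ is regular.

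The eigenvalue $\rho$ is simple, so $\psi_p$ is analytic. Also $\psi_p=\lim l^{-1}\log\operatorname{tr}M^l$, and $\operatorname{tr}M^l$ is a polynomial in $e^\lambda$ of degree at most $l$ with nonnegative coefficients. This gives convexity and the bounds on $\psi'_p$. If $r(p)>0$, then $\psi_p$ lies above the strictly convex function $\chi_p$ and touches it at $0$. So it is not affine and, being analytic, is strictly convex.

Let $v$ be the positive unit eigenvector of $M$. The transition matrix $T_{ij}=M_{ij}v_j/(\rho v_i)$ has stationary law $\pi_i=v_i^2$. Put $q=\sum_{i\ne j}\pi_iT_{ij}$. By stationarity,

$$h\triangleq\sum_{i,j}\pi_iT_{ij}\log\frac{T_{ij}}{p_j}=\lambda q-\log\rho.$$

By convexity of relative entropy, $\sum_i\pi_i\log(\pi_i/p_i)\le h$.

Each component of the neighbor graph has one cycle, and by Lemma 1(a) it is a mutual pair. Deleting one of its two arrows leaves a rooted tree. Draw the label of each root from $\pi$, and draw every other label from that of its parent by $T$. This law has relative entropy at most $Nh$ with respect to the true law of the labels. Under it, each of the $N$ arrows, including the deleted ones, joins different labels with probability $q$. Jensen's inequality now gives

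$$\log Ee^{\lambda W}\ge\lambda Nq-Nh=N\log\rho.\qquad∎$$

**Lemma 3.** *Let $s=2$. There is $\lambda_0=\lambda_0(d,k)\in(0,\frac12]$ such that, for all $p$ and all $|\lambda|\le\lambda_0$,*

$$\log Ee^{\lambda W}\ge N\chi_p(\lambda).$$

*If $p$ is regular, this also holds for all $\lambda\le0$.*

*Proof of Lemma 3.* Constants in this proof depend only on $d$ and $k$. Code the labels as $Y_j=\pm1$ with mean $m\ge0$. Let $I_j$ be the error indicator of $j$, and put

$$r=r(p),\qquad \xi_j=I_j-r,\qquad \xi_S=\prod_{j\in S}\xi_j,\qquad v=(1-m)^{\lceil k/2\rceil}.$$

We have $e^{\lambda I_j}=e^{\chi_p(\lambda)}(1+u\xi_j)$, where $u=(e^\lambda-1)e^{-\chi_p(\lambda)}$ and $|u|\le e^{|\lambda|}-1$. So the first assertion is that $E\prod_j(1+u\xi_j)\ge1$ for small $|u|$.

**Step 1.** We show that, for $i\ne j$,

$$E\xi_i\xi_j\ge\begin{cases}0&\text{always},\\ bm^2v&\text{if }i\to j,\\ bv&\text{if }\{i,j\}\text{ is mutual}.\end{cases}\tag{4}$$

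Let $f_j=\operatorname{sign}\sum_{l\in V_j}Y_l$, with $\operatorname{sign}0=0$, and let $\partial_lf=\frac12(f|_{Y_l=1}-f|_{Y_l=-1})$. Then $E(Y_l-m)f=(1-m^2)E\partial_lf$. The lots are independent and $f_j$ does not depend on $Y_j$, so

$$\begin{aligned}4E\xi_i\xi_j=\operatorname{Cov}(Y_if_i,Y_jf_j)={}&m^2\operatorname{Cov}(f_i,f_j)+(1-m^2)^2E[\partial_jf_i\,\partial_if_j]\\&+m(1-m^2)\big(E[f_j\partial_jf_i]+E[f_i\partial_if_j]\big).\end{aligned}\tag{5}$$

The $f_j$ are increasing. Hence the second term is nonnegative, and so is the first by Harris's inequality.

Consider $E[f_j\partial_jf_i]$, which vanishes unless $i\to j$. In that case let $D=V_i\setminus\{j\}$ and $G=\{|\sum_{l\in D}Y_l|\le1\}$. Then $\partial_jf_i$ equals $I_G$ for odd $k$ and $\frac12I_G$ for even $k$, and $P(G)\ge b(1-m)^{\lceil k/2\rceil-1}$.

Given $G$, the labels on $D$ stochastically dominate their conditional law for $m=0$, which is symmetric. Indeed, for odd $k$ the two laws coincide. For even $k$ they are mixtures of the uniform laws on the layers with sum $-1$ and sum $1$, and $m\geq 0$ favors the upper layer.

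Give $D$ the symmetric law and make all other labels fair. Then $Ef_j=0$, because $f_j$ is odd. Choose $l\in V_j\setminus D$, which is possible since $|D|=k-1$. The sets $V_j\setminus(D\cup\{l\})$ and $D\setminus V_j$ have the same size. With probability at least $2^{1-k}$ the labels on the first set repeat those on the second, and then $\partial_lf_j\ge\frac12$. So raising the mean of $Y_l$ to $m$ raises $Ef_j$ by at least $2^{-k}m$. Restoring the laws of the remaining labels can only raise it further. Thus $E[f_j\mid G]\ge2^{-k}m$, and the first two lines of (4) follow from (5).

For a mutual pair we may take $l=i$. This gives a pattern of at most $2k$ labels on which $\partial_jf_i\,\partial_if_j\ge\frac14$. The second term of (5) is therefore at least $b$ when $m\le\frac12$. When $m>\frac12$, the third line of (4) follows from the second.

**Step 2.** We show that, for $|S|=l\ge3$,

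$$|E\xi_S|\le\begin{cases}clv&\text{always},\\ cl^2m^2v&\text{if }S\text{ contains no mutual pair}.\end{cases}\tag{6}$$

We have $I_j=I_{(Y_j=-1)}$ unless at least $\lceil k/2\rceil$ neighbors of $j$ carry the label $-1$, an event of probability at most $cv$. The centered versions of the variables $I_{(Y_j=-1)}$ are independent, so their product has mean $0$. Replacing the factors of $\xi_S$ by them one at a time gives the first bound.

Now regard $h(m)=E\xi_S$ as a function on $[-1,1]$. It is even. If $S$ has no mutual pair, Lemma 1(a) gives some $j\in S$ that is a neighbor of no member of $S$. Averaging over $Y_j$ shows that $h(0)=0$. Moreover $h(m)=E\prod_{j\in S}(I_j-\tilde I_j)$, where the $\tilde I_j$ are copies of the $I_j$, independent of each other and of everything else. This is the mean of a function, bounded by $1$, of at most $2l(k+1)$ independent labels. Hence $|h''|\le4l^2(k+1)^2$, and so $|h(m)|\le cl^2m^2$. Use this for $m\le\frac12$ and the first bound for $m>\frac12$.

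**Step 3.** Call $i$ and $j$ adjacent if $V_i\cup\{i\}$ meets $V_j\cup\{j\}$. By Lemma 1(b), each index is adjacent to at most $\Delta=(k+1)(k\gamma+1)$ indices, itself included. It therefore lies in at most $\Delta^{2l}$ connected sets of size $l$.

Write $Z(U)=E\prod_{j\in U}(1+u\xi_j)>0$ and $\omega(S)=u^{|S|}E\xi_S$, and let $\bar S$ be the set of indices adjacent to a member of $S$. For $j\in U$, expand the product and sort its terms by the connected component of $j$. This gives

$$Z(U)=Z(U\setminus\{j\})+\sum_S\omega(S)Z(U\setminus\bar S),\tag{7}$$

where $S$ runs over the connected subsets of $U$ containing $j$.

For small $|u|$, the sum of $2^{\Delta|S|}|\omega(S)|$ over all connected $S\ni j$ is at most $\frac12$. Induction on $|U|$ in (7) then gives $\frac12\le Z(U)/Z(U\setminus\{j\})\le2$. Consequently

$$2^{-\Delta|S|}\le Z(U\setminus\bar S)/Z(U\setminus\{j\})\le2^{\Delta|S|}.$$

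Take $U=\{1,\dots,j\}$. Singletons have weight $0$ and pairs have nonnegative weight, so $Z(U)/Z(U\setminus\{j\})\ge1+\alpha_j-\beta_j$, where

$$\alpha_j=4^{-\Delta}\sum_{|S|=2}\omega(S),\qquad \beta_j=\sum_{|S|\ge3}2^{\Delta|S|}|\omega(S)|.$$

These sums are over connected sets with largest element $j$. Both numbers lie in $[0,\frac12]$, so $\log(1+\alpha_j-\beta_j)\ge\alpha_j/2-2\beta_j$.

Let $N_2$ be the number of indices that belong to mutual pairs. At least $N/2$ pairs are joined by an arrow, and at least $N_2/2$ pairs are mutual. At most $N_2\Delta^{2l}$ connected sets of size $l$ contain a mutual pair. Summing over $j$ and using (4) and (6), we get

$$\log Z(\{1,\dots,N\})\ge(bu^2-c|u|^3)\,v\,(Nm^2+N_2).$$

This is nonnegative once $|u|$ is small in terms of $d$ and $k$.

**Step 4.** Let $p$ be regular and $\lambda\le0$. The case $m=1$ is trivial, so let $m=0$. Since $e^{\lambda I_j}=e^\lambda+(1-e^\lambda)(1-I_j)$, it suffices to show that $P(I_j=0\text{ for all }j\in S)\ge2^{-|S|}$ for every $S$. Fix the lots and the labels outside $S$. The map from the labels on $S$ to the votes on $S$ is an increasing self-map of $\{-1,1\}^S$. By Tarski's theorem it has a fixed point. This labeling has probability $2^{-|S|}$ and produces no error in $S$. ∎

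We now pass from fixed points to random samples. Assume $R>0$. Let $\varphi$ stand for $\chi$, or for $\psi$ if $k=1$, and put

$$\Phi(\lambda)\triangleq\log E\exp\varphi_{p(X)}(\lambda)\ge\log(1-R+Re^\lambda).$$

The function $\Phi$ is continuously differentiable and strictly convex, with $\Phi(0)=0$ and $0\le\Phi'\le1$. The displayed inequality then shows that $\Phi'(0)=R$ and that $\Phi'$ maps $\mathbb R$ onto $(0,1)$. Given $z\ne R$, define $\tau$, $\mu^*$ and $\Lambda$ by

$$\Phi'(\tau)=z,\qquad d\mu^*=e^{\varphi_{p(x)}(\tau)-\Phi(\tau)}d\mu,\qquad\Lambda(\lambda)=\int\varphi_{p(x)}(\lambda)\,d\mu^*.$$

Then $\Lambda$ is strictly convex and $\Lambda'(\tau)=z$. In particular,

$$\Lambda(\lambda_1)>\lambda_1z\tag{8}$$

whenever $|\lambda_1|$ is large.

**Lemma 4.** *Assume* (S). *Let $\lambda_1$ have the sign of $\tau$ and satisfy* (8). *Suppose that $\log Ee^{\lambda W}\ge N\varphi_p(\lambda)$ for all configurations of distinct points, all $\lambda$ between $0$ and $\lambda_1$, and $p=p(x)$ for almost every $x$. Then*

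$$\liminf\tfrac1n\log Q_n(z)\ge\Phi(\tau)-\tau z.$$

*Proof of Lemma 4.* We treat $\tau>0$, the other case being symmetric. Fix a small $\delta>0$. The constants $c$ will not depend on $\delta$.

Apart from a set of $\mu^*$-measure less than $\delta$, divide the space into finitely many atoms and finitely many atomless Borel cells $C$ with $0<\mu^*(C)<\delta$. Arrange that each cell has a vector $p^C$, to which the hypothesis applies, such that

$$P_i(x)\ge e^{-\delta}p_i^C,\qquad|\varphi_{p(x)}(\lambda)-\varphi_{p^C}(\lambda)|\le\delta\qquad(x\in C,\ i\le s,\ 0\le\lambda\le\lambda_1).$$

To do so, sort the points by the set of vanishing $P_i(x)$ and by the position of the remaining $\log P_i(x)$ in a fine grid. Keep finitely many of the resulting sets, subdivide them, and let $p^C$ be a value of $p$ on $C$.

Under a new law $P^*$, let the $X_j$ be iid with law $\mu^*$, and let their labels have law $p^C$ on each cell and $p(x)$ elsewhere. For every event $F$,

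$$P(F)\ge e^{-\delta n}E^*\Big[I_F\exp\Big(n\Phi(\tau)-\sum_j\varphi_{p(X_j)}(\tau)\Big)\Big].\tag{9}$$

Define a modified error count $W_n$ as follows. In each cell, count the leave-one-out errors using only the observations of that cell. At each retained atom, count the errors of all observations after the first $k$.

These later observations are classified by the first $k$ at their atom. If the atom has $g$ equally likely classes, each of them is misclassified with probability $1-1/g$, whatever the vote. Their error indicators are therefore independent, with cumulant generating function $\varphi_{p(x)}$. So, given the positions, $W_n$ is a sum of independent terms. Put

$$\Psi(\lambda)=n^{-1}\log E^*[e^{\lambda W_n}\mid X_1,\dots,X_n].$$

By the law of large numbers, Lemma 1(c) and the hypothesis, the positions have the following properties with $P^*$-probability tending to $1$:

- each cell holds more than $k$ and at most $\delta n$ points;
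- $|W_n-n\hat R_{nk}|\le3\delta n$ for all labels;
- $\Psi\ge\Lambda-c\delta$ on $[0,\lambda_1]$;
- $\sum_j\varphi_{p(X_j)}(\tau)\le n(\Lambda(\tau)+\delta)$.

Condition on such positions, and let $\sigma$ minimize $\Psi(\lambda)-\lambda z$ on $[0,\lambda_1]$. This function vanishes at $0$ and, by (8), is positive at $\lambda_1$ when $\delta$ is small. Hence $\sigma<\lambda_1$, so that $\Psi'(\sigma)\ge z$ and $\sigma\Psi'(\sigma)=\sigma z$.

Tilt the conditional law by $e^{\sigma W_n}$. The terms of $W_n$ remain independent. Their ranges are at most $\delta n$ each and at most $n$ in total. So $W_n/n$ has mean $\Psi'(\sigma)$ and variance at most $\delta/4$. Applying Chebyshev's inequality and undoing the tilt, we find

$$P^*\big(W_n/n\ge z-\sqrt\delta\mid X_1,\dots,X_n\big)\ge\tfrac34\exp\big\{n(\Psi(\sigma)-\sigma z-\lambda_1\sqrt\delta)\big\}.$$

Here $\Psi(\sigma)-\sigma z\ge\Lambda(\sigma)-\sigma z-c\delta\ge\Lambda(\tau)-\tau z-c\delta$. Together with (9), this gives

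$$\liminf\tfrac1n\log P(\hat R_{nk}\ge z-4\sqrt\delta)\ge\Phi(\tau)-\tau z-c\sqrt\delta.$$

Condition (8) persists when $z$ is replaced by a slightly larger $z'$. Apply the last bound to $z'$, let $\delta\to0$, and then let $z'\downarrow z$. ∎

*Proof of Theorem 1.*

**Step 1.** Take $\varphi=\psi$, so that $J(z)=\tau z-\Phi(\tau)$. Lemmas 2 and 4, with $|\lambda_1|$ large, give the first inequality of (i). The second holds because $K$ is the Legendre transform of $\log(1-R+Re^\lambda)$, which is at most $\Phi(\lambda)$. By Lemma 2, these two functions coincide if almost every point is regular. Otherwise they differ at every $\lambda\ne0$, in particular at $\tau$, and then $J(z)<K(z)$. This proves (ii).

**Step 2.** For (iii) we construct a law on the line under which nearly every observation has its nearest neighbor on its left.

Stage $1$ consists of the interval $[0,1)$. At stage $m\ge2$, cut each interval of the previous stage into $m$ equal parts, and cut the $i$-th part into half-open intervals of length $1/(m^2+i)!$. These are its children. The cuts are possible because all earlier lengths are $1/l!$ with $l<m^2$. The intervals of length $1/(m^2+i)!$ have total length $1/m$.

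Assign a nondegenerate closed interval $I^*$ to each stage interval $I$, recursively. If $I_1<\dots<I_q$ are the children of $I$, choose $I_1^*<\dots<I_q^*$ inside $I^*$, each at most half as long as $I^*$, with

$$\operatorname{dist}(I_i^*,I_{i+1}^*)>\operatorname{diam}(I_1^*\cup\dots\cup I_i^*).\tag{10}$$

Let $F(u)$ be the common point of the $I^*$ with $u\in I$. The map $F$ is strictly increasing. So $X=F(U)$, with $U$ uniform on $[0,1)$, has no atom.

Fix a large $D$. Call $u$ good if some stage interval contains $[u-D/n,u+D/n]$ and its child containing $u$ is shorter than $1/(Dn)$. To bound the measure of the other points, consider the last stage interval containing $u$ that has length at least $1/(Dn)$.

For large $n$, at most one number $1/l!$ lies in $[1/(Dn),D^2/n]$, and this $l$ tends to infinity with $n$. So that interval is longer than $D^2/n$, except for a set of $u$ of measure $o(1)$. The number of stage intervals longer than $D^2/n$ is at most $\sum_{l\geq1:\,l!<n/D^2}l!\le2n/D^2$, and their end segments of length $D/n$ have total length at most $4/D$. Hence, for large $n$, the points that are not good have measure at most $5/D$.

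Suppose $U_j$ is good, has a sample point at most $D/n$ to its left, and has none less than $1/(Dn)$ to its right. By (10), the nearest neighbor of $X_j$ is then its left neighbor. Let $B_n$ be the number of $j$ for which one of these conditions fails.

At most $n/D$ gaps between the $U_j$ exceed $D/n$. Reveal the $U_j$ in turn. Each is not good, or falls within $1/(Dn)$ of an earlier one, with conditional probability at most $7/D$. Charge each short gap to its later endpoint. It follows that $B_n$ is stochastically at most $1+n/D+3\,\mathrm{Bin}(n,7/D)$. Since $P(\mathrm{Bin}(n,7/D)\ge\delta n)\le2^n(7/D)^{\delta n}$ and $D$ is arbitrary, the number $B_n'\le B_n$ of observations whose nearest neighbor is not on their left satisfies

$$\lim\tfrac1n\log P(B_n'>\delta n)=-\infty\quad\text{for every }\delta>0.\tag{11}$$

**Step 3.** Choose an almost everywhere continuous map $\tilde p$ on $[0,1)$ such that $\tilde p(U)$ has the prescribed law. For instance, lift that law to $[0,1]$ along a continuous curve filling the simplex, and compose the curve with the quantile function of the lifted law. Given $U$, let $\theta$ have law $\tilde p(U)$.

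Let $S_n$ be the number of changes of label along the ordered sample. Then $|n\hat R_{n1}-S_n|\le B_n'$. Cut $[0,1)$ into $L$ equal intervals, and let $\bar p^{\,l}$ be the coordinatewise supremum of $\tilde p$ on the $l$-th. If that interval holds $N\ge1$ points, the number of changes inside it has conditional moment generating function at most

$$\big\langle\sqrt{\bar p^{\,l}},\,M_\lambda(\bar p^{\,l})^{N-1}\sqrt{\bar p^{\,l}}\big\rangle\le s^2\rho_\lambda(\bar p^{\,l})^N,$$

since $\rho_\lambda(\bar p^{\,l})\ge1/s$. At most $L$ changes occur between intervals. Averaging over the multinomial counts gives

$$Ee^{\lambda S_n}\le(s^2e^{|\lambda|})^L\Big(\frac1L\sum_l\rho_\lambda(\bar p^{\,l})\Big)^n.$$

As $L\to\infty$, the average in parentheses tends to $e^{\Phi(\lambda)}$. Hence $\limsup\frac1n\log Ee^{\lambda S_n}\le\Phi(\lambda)$. Markov's inequality at $\lambda=\tau$ and (11) yield $\limsup\frac1n\log Q_n(z)\le-J(z)$. Together with (i), this proves (iii). ∎

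*Proof of Theorem 2.* Take $\varphi=\chi$. Then $\tau z-\Phi(\tau)=K(z)$ and $\tau=\log\frac{z(1-R)}{R(1-z)}$. Put $\varepsilon_0=\lambda_0/16$. Since $R\le\frac12$, the condition $|z-R|\le\varepsilon_0R$ implies $|\tau|\le\lambda_0/4$.

Each $\chi_p$ satisfies $|\chi_p'''|\le\chi_p''$, so $e^{-|\lambda|}\le\Lambda''(\lambda)/\Lambda''(0)\le e^{|\lambda|}$. For $\tau>0$ it follows that

$$\frac{\Lambda(\lambda_0)}{\lambda_0}-\Lambda'(0)\ge\frac{\lambda_0}2e^{-1/2}\Lambda''(0)>\frac{\lambda_0}4e^{1/8}\Lambda''(0)\ge\Lambda'(\tau)-\Lambda'(0).$$

Thus (8) holds with $\lambda_1=\lambda_0$. In the same way it holds with $\lambda_1=-\lambda_0$ when $\tau<0$. Lemmas 3 and 4 give (2). If almost every point is regular and $z<R$, use the last assertion of Lemma 3 and a large negative $\lambda_1$. ∎

*Proof of the Corollary.* If (S) holds, Theorems 1 and 2 give the upper bound. We must also cover a distribution that fails (S) but satisfies (1) for the given $\varepsilon$. The proof of Lemma 4 used (S) only at the retained atoms, and it can be adapted as follows.

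At each retained atom $x$, require the first $k$ labels to equal one fixed class $i$. For $\tau>0$ take a class of least positive probability, and for $\tau<0$ one of greatest probability. This costs a factor independent of $n$. The later errors at $x$ are then independent, with moment generating function $P_i(x)+(1-P_i(x))e^\lambda$. For $\lambda$ of the sign of $\tau$, this is the largest such expression over the classes present at $x$. It is therefore at least $e^{\chi_{p(x)}(\lambda)}$, which is an average of them. It is also at least $\rho_\lambda(p(x))$, because these expressions are the row sums of a matrix similar to the nonzero part of $M_\lambda(p(x))$. The rest of the proof is unchanged, so the upper bound holds for all distributions.

For the reverse inequality, take two regular atoms, one carrying a single class and the other all $s$ classes, with masses chosen to give error $R$. At each atom, replace the error indicators of the first $k$ observations by independent indicators with mean $1-1/g$, where $g$ is its number of classes. The resulting count is $\mathrm{Bin}(n,R)$, and it differs from $n\hat R_{nk}$ by at most $2k$. By Chernoff's bound, every $a<\min\{K(R-\varepsilon),K(R+\varepsilon)\}$ is admissible. ∎

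*Proof of Theorem 3.* We build neighbor graphs containing directed cycles of length three, around which the labels cannot all disagree.

Use $Y_j$ and $f_j$ as in Lemma 3. Put $t=2z-1$ and $g_j=1-tY_jf_j\in(0,2)$. On the event $\hat R_{nk}\ge z$ we have $\prod_jg_j\ge e^{nK(z)}$. It is therefore enough to obtain

$$E\prod_{j\le n}g_j\le3\sqrt n\,2^{-n/\nu}.\tag{12}$$

Given the labels on $V_j$, the function $g_j/2$ is a probability law for $Y_j$ with mean $-tf_j$. Consequently, if a set of indices contains no directed cycle, the product of its factors averages to $1$ over its labels.

**Step 1.** Consider points of types $O$ and $A_i,B_i,C_i,H_i$ for $1\le i\le L$. The four types with index $i$ form the $i$-th group. Give the unordered pairs of types the ranks $1,\dots,11$ in the order

$$OO,\ \ H_iO,\ \ A_iC_i,\ \ C_iH_i,\ \ C_iO,\ \ B_iC_i,\ \ B_iH_i,\ \ B_iO,\ \ A_iB_i,\ \ A_iO,\ \ \text{all others}.$$

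Each type has $q$ sites. Number all the sites $1,\dots,d+1$, and prescribe between sites $x\neq y$ the distance

$$1+\eta\{2(d+1)\operatorname{rank}(x,y)+x+y\}.$$

For small $\eta>0$ these distances are realized in $\mathbb R^d$, because their Gram matrix is close to that of a regular simplex.

A *block* consists of independent Poisson numbers of points of each type, placed independently and uniformly on the sites of their type. The means are $\kappa$ for $O$, $\alpha$ for each $A_i$ and $C_i$, and $\beta$ for each $B_i$ and $H_i$. Call a block proper if it has more than $k$ points of type $O$ and no two points at one site. In a proper block, each point takes its $k$ neighbors from the following list, in order of site number within each type.

| Type of the point | Its neighbors, in order of preference |
|---|---|
| $O$ or $H_i$ | $O$ |
| $C_i$ | $A_i,\ H_i,\ O$ |
| $B_i$ | $C_i,\ H_i,\ O$ |
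| $A_i$ | $C_i,\ B_i,\ O$ |

**Step 2.** In the graph defined by this table, fix the labels of type $O$. Average the product of the $g_j$ in one group over the labels of that group.

If the group has no point of type $A$ or none of type $C$, it contains no cycle, and the average is $1$. In all cases the average is at most $2^{\#A}$, because every cycle passes through a point of type $A$.

Now suppose there is exactly one point of each of the types $A$ and $C$, and there are at least $k-1$ points of each of the types $B$ and $H$. Under their weights $g_j/2$, the first $k-1$ labels of type $H$ sum to $0$ with probability

$$\sigma=\binom{k-1}{(k-1)/2}\{z(1-z)\}^{(k-1)/2}.$$

If they do not sum to $0$, they decide the votes at $C$ and at the points of type $B$, and the remaining factors average to $1$.

If they do, then $f_C=Y_A$, and each point of type $B$ has vote $Y_C$. Under their weights, the labels of type $B$ equal $-Y_C$ independently with probability $z$. So $f_A$ has conditional mean $-\zeta Y_C$, where

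$$\zeta=2P(\mathrm{Bin}(k-1,z)>k/2)-1>0$$

by (3). The remaining factors then average to

$$E(1-tY_CY_A)(1+t\zeta Y_AY_C)=1-t^2\zeta.$$

The average for such a group is thus $1-\sigma t^2\zeta$.

Averaging also over the Poisson counts of the group gives at most

$$1-\alpha^2(\sigma t^2\zeta-\delta_\beta)+c\alpha^3$$

for $\alpha\le 1$, where $\delta_\beta\to0$ as $\beta\to\infty$. Choose a large rational $\beta$ and then a small rational $\alpha$. The bound is then some number $h<1$, whatever the labels of type $O$.

**Step 3.** For a block with $N$ points, let $G=\prod g_j$ if the block is proper, and $G=2^N$ otherwise. The points of type $O$ after the first $k+1$ are neighbors of no point, so their factors average to $1$. The groups interact only through the labels of type $O$. Hence

$$EG\le2^{k+1}h^L+2^ke^{2L(\alpha+\beta)}P(\mathrm{Poi}(\kappa)\le k)+q^{-1}E[N^22^N].$$

The three terms cover proper blocks, blocks with too few points of type $O$, and blocks with two points at one site. Choose $L$, then $\kappa$, then $q$ so large that $EG\le\frac12$. Choose $\kappa$ also so that $\nu=\kappa+2L(\alpha+\beta)$ is an integer.

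The mean number of points at each site is rational. So we can replace each site by finitely many distinct points very close to it, their number being proportional to that mean. Let $\Gamma$ be the resulting set and $w=|\Gamma|$. Let $\mu$ be the law of $\sum_{i\ge0}\epsilon^iZ_i$, where the $Z_i$ are independent and uniform on $\Gamma$.

Fixing $Z_0,\dots,Z_{l-1}$ divides the support into $w^l$ pieces of equal mass. For small $\epsilon>0$, the measure $\mu$ is nonatomic and the pieces are farther apart than their diameters. Within a piece, $Z_l$ determines a site. The distances from a point to points at distinct other sites are then ordered as in Step 1.

Let $n=\nu w^l$. A Poisson sample of mean size $n$ puts independent blocks into the $w^l$ pieces, so the product of their weights $G$ has mean at most $2^{-n/\nu}$. The sample has size exactly $n$ with probability at least $1/(3\sqrt n)$. On that event $\prod_jg_j$ is at most the product of the weights, since the points of a proper block have all their neighbors in that block. This proves (12), and with it Theorem 3. ∎
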